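# LADS: Look-Ahead Data Splitting beyond Optional Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

Data splitting gives valid inference after selection because the holdout is a fresh sample. Guo, Lin and Liu (2026) let the split ratio be a stopping time and optimized over stopping times. We study all rules that leave the holdout exactly i.i.d. given the training set, including rules that inspect the whole data set first. Such rules can beat every stopping time at leading order.

With rare features, at the sample size where exact selection first becomes possible, a look-ahead split holds out half of the data at no cost to selection. Stopping rules can hold out only a vanishing fraction, and no valid split can hold out more than half. In the Rare/Weak model, looking ahead enlarges the exact recovery region at every split ratio. As the ratio tends to zero we obtain the sharp boundary, where the trade-off between false positives and false negatives disappears.

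We also establish limits. For Gaussian data in any dimension, a training fraction $t$ is worth at most an ordinary fraction $\sqrt t$, and this order is sharp. For the mirror statistic of a single feature, optional stopping attains the best error exponent among all valid splits. That exponent is $3/4$ of the full-data exponent for an unknown sign and $1/2$ for an unknown direction.

**Keywords:** data splitting, feature selection, mirror statistic, optional stopping, power analysis

## 1 Introduction

Many procedures for selecting among $p$ features work in two stages. The training set screens features and chooses tests, and the holdout carries out those tests. With $\widehat S$ the final selection and $S_0$ the null features, a common target is the false discovery rate (Benjamini and Hochberg, 1995),
$$\mathrm{FDR}=\mathbb E\left[\frac{|\widehat S\cap S_0|}{|\widehat S|\vee1}\right].$$
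The guarantee rests on one property: given the training set, the holdout is an ordinary i.i.d. sample. Any method that is valid on a fresh sample can then be used in the second stage, however complicated the first stage was.

This idea goes back at least to Cox (1975). It underlies screen-and-clean methods (Wasserman and Roeder, 2009) and mirror statistics (Dai et al., 2023). Its price is that selection sees only part of the data. Conditional inference recovers some of the loss (Fithian et al., 2014), but the analyst must then work with a selection-adjusted distribution. We ask how much can be recovered while the holdout remains exactly fresh.

### 1.1 Choosing the split from the data

Most of the literature fixes the split ratio in advance. This includes splitting by added noise (Rasines and Young, 2023; Neufeld et al., 2024) and the power analyses of Ke et al. (2024) and Chakraborty et al. (2026).

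Guo, Lin and Liu (2026) reveal the observations in order and stop at a data-dependent time. They use a prior to compute the best stopping time through the Snell envelope. Two questions remain. How much does optional stopping gain over a fixed ratio? Is the best stopping time the best valid split?

### 1.2 Splits that are not sequential

A split is valid exactly when the holdout is missing at random in the sense of Rubin (1976). Gill and Robins (1997) showed that some such mechanisms cannot be generated sequentially, and Gill and Grünwald (2008) described their geometry. The same distinction separates subcube partitions from decision trees in complexity theory (Ambainis et al., 2016). The separations there concern functions that depend on the positions of their inputs.

For an i.i.d. sample, positions carry no information. To our knowledge, it has not been shown that nonsequential mechanisms improve the threshold of a selection problem in this setting, nor how large such an improvement can be.

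### 1.3 Our contribution

- *A free half.* For regression with rare features, a simple look-ahead split selects as well as the full data while holding out half of the observations. Every sequential split needs almost all of them. The fraction one half is optimal among all valid splits (Theorem 3.1).

- *A better phase diagram.* In the Rare/Weak model, looking ahead strictly improves the exact recovery boundary at every ratio. For small ratios we find the optimal boundary, which saves up to a factor of four in training size (Theorem 3.2). A gain also occurs without any prior (Proposition 3.1).

- *Limits of all valid splits.* We prove a dimension-free square-root law that covers every Gaussian decision problem (Theorem 4.1). We also find the optimal error exponent of an adaptive mirror statistic, with an explicit stopping rule that attains it (Theorem 4.2).

### 1.4 Notation and outline

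We write $[n]=\{1,\dots,n\}$, $\varphi_v$ for the $N(0,vI)$ density, and $\Phi$ for the standard normal distribution function. The set of non-null features is $S_1$. For a ratio $t\in(0,1)$ we put $s=(1-t)/t$.

Section 2 defines valid splits. Section 3 shows what looking ahead gains, and Section 4 bounds the gain. Proofs are in Appendix A.

## 2 Valid Splits

### 2.1 A general class of splits

Let $X=(X_1,\dots,X_n)$ be i.i.d. from $P$. A *split* is a random set $A\subseteq[n]$, generated from $X$ without knowledge of $P$. The training data are $(A,X_A)$.

**Definition 2.1.** A split is *valid under $P$* if, given $(A,X_A)$, the observations outside $A$ are i.i.d. from $P$. It is *valid* if this holds for every $P$. It is *sequential* if its observations are revealed one at a time, with each choice of index and the decision to stop based only on the revealed values and independent randomness.

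The revealed values of a sequential split are i.i.d. Such a split is therefore equivalent to a randomized stopping time for a fixed ordering. The next statement is the standard missing-at-random criterion.

**Proposition 2.1.** *A split is valid under $P$ if and only if, for every $B\subseteq[n]$, the probability $\mathbb P(A=B\mid X)$ is almost surely a function of $X_B$.*

Hence any weights $w_B(x_B)\ge0$ satisfying
$$\sum_{B\ne[n]}w_B(x_B)\le1\qquad\text{for all }x \tag{2.1}$$
define a valid split. We choose $B$ with probability $w_B(X_B)$, and otherwise take $A=[n]$. In the latter case the split *aborts*: there is no holdout, and no discoveries are reported.

**Example 2.1 (Parity split).** Suppose each observation carries a label $J_i\in[p]$. If some label is absent from the data, abort. Otherwise, for each label, put a uniformly random odd-sized subset of its observations into the training set.

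A nonempty set of size $N$ has $2^{N-1}$ odd subsets. Thus, for $B\ne[n]$,
$$\mathbb P(A=B\mid X)=2^{p-n}\,\mathbf 1\{\text{every label occurs an odd number of times in }X_B\}.$$
This depends only on $X_B$, so the split is valid for every distribution and every $n$. Its training set contains every label that occurs in the data.

### 2.2 Gaussian splits

Suppose $X_i\sim N(\theta/\sqrt n,I_d)$, so that $Y=n^{-1/2}\sum_iX_i\sim N(\theta,I_d)$ is sufficient. A valid split gives a ratio $\tau=|A|/n$ and a training sum $T=n^{-1/2}\sum_{i\in A}X_i$. This motivates the following definition, which also covers splitting by added noise.

**Definition 2.2.** A *Gaussian split* is a pair $(\tau,T)\in[0,1]\times\mathbb R^d$, generated from $Y$, such that for every $\theta$ the holdout $H=Y-T$ satisfies
$$H\mid(\tau,T)\sim N\big((1-\tau)\theta,\ (1-\tau)I\big).$$
It is *sequential* if $T=W_\tau$, where $W$ is Brownian motion with drift $\theta$ and $W_1=Y$, and $\tau$ is a randomized stopping time.

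Conditioning the likelihood ratio of $Y$ on $(\tau,T)$ shows that the training data have likelihood ratio
$$\exp\{\langle\theta,T\rangle-\tau|\theta|^2/2\} \tag{2.2}$$
relative to $\theta=0$. In particular, (2.2) has mean one under $\theta=0$. This is Wald's identity, now without any filtration. The same calculation shows that $(\tau,T)$ is sufficient for $(A,X_A)$. Impossibility results for Gaussian splits therefore apply to valid splits of Gaussian observations.

Our Gaussian constructions have the following form. Fix $t$ and a positive measure $\nu$ such that
$$U(y):=\int\varphi_s(y-u)\,\nu(du)\le1\qquad\text{for all }y. \tag{2.3}$$
Draw $\widehat u$ from the subprobability $\varphi_s(Y-u)\nu(du)$ and set $(\tau,T)=(t,t\widehat u)$. With the remaining probability, abort and set $(\tau,T)=(1,Y)$. The identity
$$\varphi_1(y-\theta)\,\varphi_s(y-u)=\varphi_{1/t}(u-\theta)\,\varphi_{1-t}\big(y-tu-(1-t)\theta\big)$$
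shows that this is a Gaussian split. It also shows that $\widehat u$ has the subprobability law $\varphi_{1/t}(u-\theta)\nu(du)$. Lebesgue measure gives the ordinary split with ratio $t$.

These constructions can be realized with actual subsets of the observations, and validity then holds without Gaussianity.

**Proposition 2.2.** *Let $\nu$ satisfy (2.3). Fix $t<t'<1$, $\eta>0$ and a compact set $\Theta\subset\mathbb R^d$. For all large $n$ there is a split with $|A|\in\{\lfloor t'n\rfloor,n\}$ that is valid under every distribution on $\mathbb R^d$ and has the following property. When $X_i\sim N(\theta/\sqrt n,I_d)$ with $\theta\in\Theta$, a randomized function of its training data is within total variation distance $\eta$ of $\widehat u$, where aborting counts as a separate outcome.*

**Remark 2.1.** Some chance of exceeding the ratio $t$ is essential. If $\tau=t$ always, then (2.2) and uniqueness of Laplace transforms force $T\sim N(t\theta,tI)$. We show next that a vanishing chance of aborting is enough to change leading-order thresholds.

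## 3 The Power of Looking Ahead

### 3.1 Rare features

Suppose that observation $i$ carries one feature $J_i$, uniform on $[p]$, together with a response. A set of observations *covers* if it contains every feature. The full data begin to cover at $n\approx p\log p$.

**Theorem 3.1 (A free half).** *Let $n=p(\log p+c_p)$, where $c_p\to\infty$ and $c_p=o(\log p)$. For fixed $t\in(0,1)$, let $\pi_p(t)$ be the probability that $|A|\le tn$ and the training set covers.*

*(a) For the parity split, $\pi_p(t)\to1$ for every $t>1/2$.*

*(b) For sequential splits, $\pi_p(t)\to0$ for every $t<1$.*

*(c) For every $t<1/2$, uniformly over valid splits,*
$$\pi_p(t)\le p^{-c(1-2t)^2+o(1)},$$
*where $c>0$ is an absolute constant.*

To connect this with selection, let $y_i=\beta_{J_i}+\varepsilon_i$ with standard normal errors. Let the $\beta_j$ be independent and uniform on $\{0,\mu\}$, where $\mu=\sqrt{2r\log p}$ and $r>4$. With probability tending to one, every $|\varepsilon_i|$ is below $\mu/2$, so a covering training set identifies $S_1$.

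If a valid training set misses feature $j$, its likelihood does not involve $\beta_j$. It then identifies $S_1$ with conditional probability at most $1/2$. Exact selection therefore needs $(1-o(1))n$ training observations under optional stopping, and $(1/2+o(1))n$ under the best valid split.

### 3.2 The Rare/Weak model

We now take the Rare/Weak model of Donoho and Jin (2004), which Guo et al. (2026) also study, with an orthogonal design. Thus $Y\sim N(\theta,I_p)$, and the $\theta_j$ are independent. Each equals
$$\mu=\sqrt{2r\log p}$$
with probability $p^{-\vartheta}$ and is zero otherwise, where $0<\vartheta<1$.

The training data produce a screened set $\widehat S$. We require one holdout common to all features, as is needed for a joint refit. With feature-wise stopping times $\tau_j$, that holdout starts at the stopping time $\max_j\tau_j$.

For $0<a\le1$ and $0<b\le1-\vartheta$, say that $(a,b)$ is *achieved at ratio $t$* if
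$$\mathbb P\Big(\tau\le t,\ \ |\widehat S\setminus S_1|<p^{1-a},\ \ |S_1\setminus\widehat S|<p^{1-\vartheta-b}\Big)\to1. \tag{3.1}$$
Sure screening is the case $b=1-\vartheta$. Exact recovery also has $a=1$. Define
$$R=tr,\qquad \kappa=\kappa(t)=\inf_{0<z\le s}\frac{1+2z}{\sqrt{1+z\log(es/z)}}.$$
Taking $z$ small shows that $\kappa(t)<1$ for every $t\in(0,1)$. Taking $z=1$ shows that $\kappa(t)\to0$ as $t\to0$.

**Theorem 3.2 (Screening boundaries).**

*(a) The fixed split achieves $(a,b)$ if $\sqrt R>\sqrt a+\sqrt b$. If $\sqrt R<\sqrt a+\sqrt b$, the probability in (3.1) tends to zero for all sequential splits.*

*(b) A Gaussian split achieves $(a,b)$ if*
$$\sqrt R>\max\Big\{\sqrt a+\kappa\sqrt{1-\vartheta},\ \ \sqrt b+\kappa,\ \ \kappa\big(1+\sqrt{1-\vartheta}\big)\Big\}. \tag{3.2}$$
*So does a split of $n$ observations that is valid under every distribution, provided $n\ge n_0(p)$.*

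*(c) If $R<\max(a,b)$, the probability in (3.1) tends to zero for all Gaussian splits.*

Part (a) gives the familiar exact recovery boundary $R=(1+\sqrt{1-\vartheta})^2$ (Genovese et al., 2012). By part (b), looking ahead achieves exact recovery whenever
$$R>\big(1+\kappa(t)\sqrt{1-\vartheta}\big)^2.$$
This region is strictly larger at every ratio and every sparsity.

As $t\to0$, parts (b) and (c) meet at $R=\max(a,b)$. The two error requirements then no longer compete with each other. Separate sequential tests have a similar advantage in expected sample size (Malloy and Nowak, 2014). Here it is obtained with a single split shared by all $p$ features.

**Remark 3.1.** The construction uses the prior to place a gap in the support of $\nu$, so that no training estimate is ambiguous. Misspecifying the prior can make the split abort, but cannot invalidate the holdout. The constant $\kappa(t)$ is not optimized. It is about $0.99$ at $t=1/2$ and decreases slowly as $t\to0$.

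### 3.3 Selection without a prior

Suppose the training stage must choose, from a prescribed list, a candidate close to $\theta$. Looking ahead can remove the error caused by rounding to the list. The construction uses lattice smoothing and Gaussian rounding (Micciancio and Regev, 2007; Peikert, 2010).

**Proposition 3.1.** *For each $t\in(0,1)$ there are lattices $\Lambda_d\subset\mathbb R^d$ with the following properties, for every $\eta>0$, as $d\to\infty$.*

*(a) A Gaussian split selects $\widehat u\in\Lambda_d$ with*
$$\inf_\theta\mathbb P_\theta\big(\tau=t,\ |\widehat u-\theta|^2\le d(1/t+\eta)\big)\to1.$$

*(b) For each $m\in(0,1]$, all sequential splits and selections $\widehat u\in\Lambda_d$ satisfy*
$$\inf_\theta\mathbb P_\theta\big(\tau\le m,\ |\widehat u-\theta|^2\le d(1/m+s/e-\eta)\big)\to0.$$

To match a balanced look-ahead split in this problem, a sequential rule needs a training fraction of at least $1/(2-1/e)\approx0.61$.

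## 4 Limits of Valid Splitting

### 4.1 A square-root law

The next theorem applies to every Gaussian decision problem. An ordinary training set of fraction $\sqrt t$ can imitate any valid training set whose fraction is at most $t$ with high probability.

**Theorem 4.1.** *Fix a Gaussian split in any dimension and $t\in(0,1)$. Put*
$$Q_\theta(C)=\mathbb P_\theta\big(\tau\le t,\ (\tau,T)\in C\big),\qquad \delta_\theta=\mathbb P_\theta(\tau>t).$$

*(a) Let $m=\sqrt t$. There is a randomized rule that observes only $N(m\theta,mI)$ and either abstains or outputs a value $V$, such that for all $\theta$ and $C$,*
$$Q_\theta(C)-\sqrt{\delta_\theta}\ \le\ \mathbb P_\theta(V\in C)\ \le\ Q_\theta(C). \tag{4.1}$$

*(b) There is $c>0$ such that, for every sufficiently small $t$, some Gaussian split admits no rule satisfying (4.1) with $m<c\sqrt t$.*

At $t=1/2$ the bound is $0.71$, against the $0.61$ attained in Proposition 3.1. Combined with Theorem 3.2(a), it shows that (3.1) requires $R\ge\sqrt t\,(\sqrt a+\sqrt b)^2$. Since $\sqrt t<1$, the free half of Theorem 3.1 has no Gaussian counterpart.

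### 4.2 Adaptive mirror statistics

Finally, give each feature its own split, as Guo et al. (2026) do. Consider a feature with effect $\theta\in\mathbb R^d$, where $d$ is fixed.

A *mirror statistic* is any function $M$ of $(\tau,T,H)$ and independent randomness that is odd in $H$. It is symmetric under the null. This class includes their Bayes-optimal sign-flip statistic for every prior and every stopping time.

A signal with $M\le0$ is missed at every FDR level. For comparison, the best full-data test of level $1/2$ has miss probability $\exp\{-(1+o(1))|\theta|^2/2\}$. Define
$$M^\circ=\operatorname{sgn}\langle T,H\rangle\cdot\max\{|T+H|,|T-H|\},\qquad \tau^\circ=\inf\{v:|W_v|\ge\mu(1-v)/4\}.$$
For $d=1$, the statistic $M^\circ$ is the sign-sum statistic, and $\tau^\circ$ has the triangular boundary of Anderson (1960).

**Theorem 4.2 (Optimal mirror statistics).** *Under the alternative, let $\theta$ be uniform on the sphere of radius $\mu\to\infty$. Put $\gamma_1=3/4$ and $\gamma_d=1/2$ for $d\ge2$.*

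*(a) Over all Gaussian splits and mirror statistics,*
$$\inf\mathbb P(M\le0)=\exp\{-(\gamma_d+o(1))\mu^2/2\}.$$
*The statistic $M^\circ$ attains this exponent with $\tau^\circ$ when $d=1$, and with the balanced split when $d\ge2$. With a fixed ratio, the best constant is $1/2$ in every dimension.*

*(b) Let $\mu=\sqrt{2r\log p}$ and $a>0$. Over all splits, mirror statistics and thresholds $c\ge0$ with $\mathbb P_0(M>c)\le p^{-a}$,*
$$\inf\mathbb P(M\le c)=p^{-\min\{(\sqrt r-\sqrt a)_+^2,\ \gamma_dr\}+o(1)}.$$

For an unknown sign, optional stopping recovers half of the exponent lost by fixed splitting, and no valid split recovers more. For a uniformly unknown direction, no valid split improves on the exponent of the balanced split. The lower bound for $d=1$ changes measure to an intermediate parameter, in the manner of Hoeffding (1960).

## 5 Discussion

For the single-feature problems of Section 4.2, optional stopping is optimal at the exponential scale. When many features must share a holdout, it is not optimal even at leading order. A look-ahead split can remove rare bad outcomes from the training set without changing the law of the holdout.

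Three questions remain open. First, we have not determined the exact Rare/Weak boundary at a fixed ratio. Second, one half is proved optimal only for the problem of Theorem 3.1. We do not know whether some other problem admits a larger free holdout. Third, the parity split takes linear time, but Proposition 2.2 gives neither an efficient algorithm nor an explicit bound on $n$.

## Appendix A: Proofs

### A.1 Proof for Proposition 2.1

Given $A=B$ and $X_B$, the density of $X_{B^c}$ relative to $P^{n-|B|}$ is proportional to $\mathbb P(A=B\mid X)$. This density is constant exactly when that probability does not depend on $X_{B^c}$. ∎

### A.2 Proof for Proposition 2.2

Let $s'=(1-t')/t'$ and $w=\varphi_{s-s'}*\nu$. Since $\varphi_{s-s'}\le C\varphi_s$, the function $w$ is bounded. It is continuous by dominated convergence, and $\varphi_{s'}*w=U\le1$. Choose a continuous, compactly supported $g$ with $0\le g\le w$ and
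$$\int(w-g)(v)\,\varphi_{1/t'}(v-\theta)\,dv\le\eta/4\qquad(\theta\in\Theta).$$

Let $k=\lfloor t'n\rfloor$. For $|B|=k$, put $v_B=\sqrt n\,k^{-1}\sum_{i\in B}x_i$. Call $x_B$ *regular* if
$$\max_{i\in B}|x_i|\le\log n,\qquad \Big\|k^{-1}\sum_{i\in B}x_ix_i^\top-I\Big\|\le1/\log n.$$
Give the sets of size $k$ the weights
$$w_B(x_B)=(1-\eta/4)\binom nk^{-1}g(v_B)\,\mathbf 1\{x_B\text{ regular}\}.$$

To prove (2.1) for large $n$, take any sequence of data sets and a uniformly random $k$-set $B$. It suffices to show that every limit point of $\mathbb E[g(v_B)\mathbf 1\{x_B\text{ regular}\}]$ is at most one. We pass to subsequences as needed.

Let $D=\{i:|x_i|\le\log n\}$. If $|D|/n$ has a limit below one, then $\mathbb P(B\subseteq D)\to0$ and we are done. Otherwise condition on $B\subseteq D$, which can only increase the expectation.

By Chebyshev's inequality, the second-moment matrices of $B$ and $D$ differ by $o_P(1)$. Unless the latter tends to $I$, regularity has vanishing probability. So suppose it tends to $I$, and put $y_n=\sqrt n\,|D|^{-1}\sum_{i\in D}x_i$. Then $v_B-y_n$ has mean zero and bounded variance.

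If $|y_n|\to\infty$, the expectation tends to zero because $g$ has compact support. If $y_n\to y$, the central limit theorem for sampling without replacement (Hájek, 1960) gives $v_B\Rightarrow N(y,s'I)$. Its Lindeberg condition holds because $|x_i|\le\log n$ on $D$. The limit of the expectation is then at most $(\varphi_{s'}*g)(y)\le1$. This proves validity.

In the Gaussian model, an i.i.d. sample of size $k$ is regular with probability tending to one, uniformly on $\Theta$. So, up to $o(1)$ in total variation, $v_A$ has subdensity $(1-\eta/4)g(v)\varphi_{1/t'}(v-\theta)$ on $\{|A|=k\}$.

Given $v_A=v$, draw $u$ from $\varphi_{s-s'}(v-u)\nu(du)/w(v)$. Since $\varphi_{1/t'}*\varphi_{s-s'}=\varphi_{1/t}$, the outcome is within $\eta/2+o(1)$ of $\widehat u$. ∎

### A.3 Proof for Theorem 3.1

**(a)** The full data fail to cover with probability at most $pe^{-n/p}\to0$. When they cover, each odd subset can be generated by tossing fair coins for all but one observation of that label. Thus $|A|$ is within $p$ of a $\mathrm{Bin}(n-p,1/2)$ variable, and $|A|/n\to1/2$ in probability.

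**(b)** The first $\lfloor tn\rfloor$ revealed labels are i.i.d., if we continue revealing after the rule stops. The number of missing labels has mean $p^{1-t+o(1)}$ and variance at most its mean. Chebyshev's inequality gives the claim.

**(c)** Let $k=\lfloor tn\rfloor$ and $\pi=\pi_p(t)$. Let $u(J)\in[0,1]$ be the probability of the event defining $\pi$, given all the labels. By Proposition 2.1, after averaging over the responses,
$$u(J)=\sum_{|B|\le k}v_B(J_B),$$
where $v_B\ge0$ and $v_B(J_B)=0$ unless $J_B$ covers.

Let $f_j(q)$ be the mean of $u$ when label $j$ has probability $q$ and the other labels are equally likely. Multiplying the term for $B$ by $(q+(1-q))^{k-|B|}$ gives
$$f_j(q)=\sum_{i=1}^kb_{ji}\,q^i(1-q)^{k-i},\qquad b_{ji}\ge0.$$
Also $0\le f_j\le1$ on $[0,1]$. Hence $f_j(0)=0$, and for $q>0$,
$$|f_j(-q)|\le(1+2q)^k f_j\!\left(\frac q{1+2q}\right)\le e^{2qk}. \tag{A.1}$$

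Next we bound some $f_j$ in the complex plane. Put $\sigma^2=(p-1)/p^2$ and $e_j(x)=(\mathbf 1\{x=j\}-1/p)/\sigma$. For nonempty $B\subseteq[n]$, let
$$e_{j,B}=\prod_{i\in B}e_j(J_i),\qquad c_{j,B}=\mathbb E[u\,e_{j,B}].$$
Under uniform labels the $e_{j,B}$ are unit vectors, and they are orthogonal for different $B$. For the same $B$ and different $j$, their inner product is $(-1/(p-1))^{|B|}$. Their Gram matrix therefore has absolute row sums at most $2$, so
$$\sum_{j,B}c_{j,B}^2\le2\,\mathbb Eu^2\le2.$$
Fix $j$ with $\sum_Bc_{j,B}^2\le2/p$.

The likelihood ratio of one label at $q=1/p+h$ is $1+he_j/\sigma$. This gives the polynomial identity
$$f_j(1/p+h)-\pi=\sum_{B\ne\emptyset}(h/\sigma)^{|B|}c_{j,B}.$$
By Cauchy–Schwarz, for every complex $z$,
$$|f_j(z/p)-\pi|^2\le\frac2p\left(1+\frac{|z-1|^2}{p-1}\right)^n. \tag{A.2}$$

Consider the entire function $G(z)=(f_j(z/p)-\pi)\,p^z$, for which $|G(0)|=\pi$. Fix $\rho>0$, and recall that $n/p=(1+o(1))\log p$. Bounds (A.2) and (A.1) give, respectively,
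$$|G(z)|\le p^{\rho^2/2+o(1)}\quad(|z|\le\rho),\qquad |G(z)|\le p^{-(1-2t)\rho/2+o(1)}\quad(z\in[-\rho,-\rho/2]).$$

Remove the segment $[-\rho,-\rho/2]$ from the disc of radius $\rho$. Let $\omega>0$ be the harmonic measure of this segment at the origin. By scaling, $\omega$ does not depend on $\rho$. The two-constants theorem (Ransford, 1995) bounds $\log|G(0)|$ by the harmonic-measure average of the boundary bounds on $\log|G|$. Thus
$$\pi\le p^{-\omega(1-2t)\rho/2+\rho^2/2+o(1)}.$$
Taking $\rho=\omega(1-2t)/2$ proves the claim with $c=\omega^2/8$. ∎

### A.4 Proof for Theorem 3.2

We first pad the training data to a fixed ratio.

**Lemma A.1.** *For any Gaussian split, one can generate on $\{\tau\le t\}$ a vector $\widehat u$ such that*
$$Y-t\widehat u\mid(\tau,T,\widehat u)\sim N\big((1-t)\theta,(1-t)I\big).$$
*The subprobability law $\bar Q_\theta$ of $(\tau,T,\widehat u)$ on this event satisfies, for $v\ge0$,*
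$$\frac{d\bar Q_\theta}{d\bar Q_0}=e^{t\langle\theta,\widehat u\rangle-t|\theta|^2/2},\qquad \bar Q_\theta\big(\pm(\widehat u_j-\theta_j)\ge v\big)\le e^{-tv^2/2}. \tag{A.3}$$

*Proof.* Use a Brownian bridge to split $H$ into conditionally independent increments of durations $t-\tau$ and $1-t$. Let $t\widehat u$ be $T$ plus the first increment. The density formula follows as in (2.2).

For the tail bound, shift $\theta_j$ by $\pm v$. On the stated event, the shifted law has density at least $e^{tv^2/2}$ relative to $\bar Q_\theta$, and its total mass is at most one. ∎

Gauss quadrature has been used to imitate Gaussian inputs in channel coding (Wu and Verdú, 2010). We need a version with two centers and a global one-sided bound.

**Lemma A.2.** *Let $I$ be a nondegenerate compact interval, let $y_0<y_1$, and let $N_0,N_1\ge1$. There is a positive measure $\nu_I$ with $N_0+N_1$ atoms in $I$ such that*
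$$\int q(u)\varphi_s(u-y_i)\,\nu_I(du)=\int_Iq(u)\varphi_s(u-y_i)\,du \tag{A.4}$$
*for $i=0,1$ and all polynomials $q$ of degree less than $2N_i$. Moreover, for every real $y$,*
$$\int\varphi_s(u-y)\,\nu_I(du)\le\int_I\varphi_s(u-y)\,du. \tag{A.5}$$

*Proof.* Put $N=N_0+N_1$ and $\beta=(y_1-y_0)/s$. After division by $\varphi_s(u-y_0)$, the integrands in (A.4) span the $2N$-dimensional kernel $\mathcal E$ of
$$\mathcal L=D^{2N_0}(D-\beta)^{2N_1},\qquad D=d/du.$$
By Rolle's theorem, each factor of $\mathcal L$ lowers the number of real zeros by at most one, counting multiplicity. So a nonzero element of $\mathcal E$ has at most $2N-1$ zeros, and $\mathcal E$ is a Chebyshev system.

For a Chebyshev system of dimension $2N$ and a positive density on a compact interval, there is an exact quadrature rule with $N$ interior nodes and positive weights (Karlin and Studden, 1966, Chapter II). Apply this to the density $\varphi_s(u-y_0)$, and divide the weights by that density at the nodes. This gives $\nu_I$ satisfying (A.4).

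For real $\lambda$, let $r_\lambda$ be $e^{\lambda u}$ minus the element of $\mathcal E$ that matches its value and derivative at every node. The zero count shows that this element exists and is unique. If $\lambda\in\{0,\beta\}$, then $r_\lambda=0$. Otherwise
$$\mathcal Lr_\lambda=\lambda^{2N_0}(\lambda-\beta)^{2N_1}e^{\lambda u}>0.$$
Thus $r_\lambda$ has exactly its $N$ double zeros and has constant sign.

Letting $u\to\infty$ shows that $r_{\beta+1}\ge0$. If some $r_\lambda$ had negative sign, a positive combination of $r_\lambda$ and $r_{\beta+1}$ would have $2N+1$ zeros. Its image under $\mathcal L$ would then vanish somewhere, although that image is positive. Hence $r_\lambda\ge0$ for all $\lambda$.

Finally, $\varphi_s(u-y)$ is a positive multiple of $e^{\lambda u}\varphi_s(u-y_0)$ for some $\lambda$. The right side of (A.5) minus the left side is therefore a positive multiple of $\int_Ir_\lambda(u)\varphi_s(u-y_0)\,du\ge0$. ∎

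Throughout the rest of this proof, $L=\log p$ and $\ell=\sqrt{2L/t}$, so that $\mu=\sqrt R\,\ell$.

**Proof of (a).** The fixed split gives independent $\widehat u_j\sim N(\theta_j,1/t)$. Threshold at $\xi\ell$, where $\sqrt a<\xi<\sqrt R-\sqrt b$. Gaussian tail bounds and Markov's inequality give (3.1).

Conversely, on $\{\tau\le t\}$ a sequential rule is a randomized function of the fixed-split data. Choose
$$\max(0,\sqrt R-\sqrt b)<\xi<\min(\sqrt a,\sqrt R),$$
and let $D=\{j:\xi\ell\le\widehat u_j\le\xi\ell+1\}$. The expected numbers of nulls and signals in $D$ are
$$K_0=p^{1-\xi^2+o(1)},\qquad K_1=p^{1-\vartheta-(\sqrt R-\xi)^2+o(1)}.$$
Each exceeds its allowance in (3.1) by a positive power of $p$, and $|D|=(1+o_P(1))(K_0+K_1)$.

Given the data, the $\theta_j$ are independent. For $j\in D$, the posterior probabilities of null and signal are $p^{o(1)}K_i/(K_0+K_1)$ for $i=0,1$. The rule either selects or omits at least half of $D$. So one of the two error counts has conditional mean at least $p^{-o(1)}K_i$. By Chebyshev's inequality it exceeds its allowance with probability tending to one.

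**Proof of (b).** Put $c=\sqrt{1-\vartheta}$. Choose $\kappa'>\kappa$ for which (3.2) still holds. Then choose $z\in(0,s]$ such that $\omega=\kappa'/(1+2z)$ satisfies
$$E:=\omega^2\big(1+z\log(es/z)\big)>1.$$
Set $\alpha_0=\omega\ell$ and $\alpha_1=c\omega\ell$, and put
$$N_i=\lceil zt\alpha_i^2/2\rceil,\qquad h_i=\alpha_i+\frac{4N_i}{t\alpha_i}.$$
Then $h_0=(\kappa'+o(1))\ell$ and $h_1=(c\kappa'+o(1))\ell$. By (3.2), $h_0<\mu-h_1$ for large $p$.

Apply Lemma A.2 with $I=[\alpha_0,\mu-\alpha_1]$, $y_0=t\alpha_0$ and $y_1=\mu-t\alpha_1$. Let $\nu$ be $\nu_I$ plus Lebesgue measure outside $I$. By (A.5), both $\nu$ and $\nu^{\otimes p}$ satisfy (2.3). We use the split defined by $\nu^{\otimes p}$.

*Step 1: $\nu$ has no mass in $(h_0,\mu-h_1)$.* Write $v=u-\alpha_0$, $\lambda=t\alpha_0$ and $v_0=4N_0/\lambda$. On $v\ge0$, the weight $\varphi_s(u-y_0)\mathbf 1_I(u)$ is proportional to $e^{-\lambda v}g(v)$, where
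$$g(v)=e^{-v^2/(2s)}\mathbf 1\{v\le|I|\}$$
is nonincreasing.

The zeros of the Laguerre polynomial of degree $N_0$ are below $4N_0$. So for $\deg q<N_0$, Gauss–Laguerre quadrature gives
$$\int_0^\infty(v-v_0)q^2e^{-\lambda v}g(v)\,dv\le g(v_0)\int_0^\infty(v-v_0)q^2e^{-\lambda v}\,dv\le0.$$

Suppose fewer than $N_0$ atoms were at or below $h_0$. Take $q$ vanishing exactly at those atoms. Then $(u-h_0)q^2\varphi_s(u-y_0)$ has positive integral against $\nu_I$, which contradicts (A.4) and the last display. Hence at least $N_0$ atoms are at or below $h_0$. By reflection, at least $N_1$ atoms are at or above $\mu-h_1$. This accounts for all the atoms.

*Step 2: aborting is rare.* Put $F(\theta)=\int\varphi_{1/t}(u-\theta)\nu(du)$ and $\gamma=t/(2s)$. We have
$$\varphi_{1/t}(\alpha_0+v)=\varphi_{1/t}(\alpha_0)\,e^{-\lambda v-v^2/(2s)}\,e^{\gamma v^2}.$$
By (A.4), the first $N_0$ terms of the series for $e^{\gamma v^2}$ are integrated exactly. The remainder lies between $0$ and $(\gamma v^2)^{N_0}e^{\gamma v^2}/N_0!$. Since $\gamma<1/(2s)$,
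$$1-F(0)\le\varphi_{1/t}(\alpha_0)\int_0^\infty e^{-\lambda v}\frac{(\gamma v^2)^{N_0}}{N_0!}\,dv=\varphi_{1/t}(\alpha_0)\frac{\gamma^{N_0}(2N_0)!}{N_0!\,\lambda^{2N_0+1}}.$$

Stirling's formula gives $(2N_0)!/N_0!=O((4N_0/e)^{N_0})$, and $4N_0\gamma/(e\lambda^2)\to z/(es)$. Thus $1-F(0)\le p^{-E+o(1)}$. By reflection, $1-F(\mu)\le p^{-(1-\vartheta)E+o(1)}$. Since $E>1$,
$$\mathbb P(\tau=t)=\big[(1-p^{-\vartheta})F(0)+p^{-\vartheta}F(\mu)\big]^p\to1.$$

*Step 3: errors are rare.* Select $\widehat S=\{j:\widehat u_j>h_0\}$. By Step 1, a selected null has $\widehat u_j\ge\mu-h_1$. A missed signal has $\widehat u_j\le h_0$. By the tail bound in (A.3),
$$\mathbb E\big[|\widehat S\setminus S_1|;\tau=t\big]\le p^{1-(\sqrt R-c\kappa')^2+o(1)},$$
$$\mathbb E\big[|S_1\setminus\widehat S|;\tau=t\big]\le p^{1-\vartheta-(\sqrt R-\kappa')^2+o(1)}.$$
Markov's inequality gives (3.1).

The strict inequalities used above persist when $t$ is slightly reduced. Apply the construction at the smaller ratio, and then Proposition 2.2 with $\Theta=\{0,\mu\}^p$ and $\eta=1/p$. This gives the split of actual observations.

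**Proof of (c).** Work on $\{\tau\le t\}$ and pad by Lemma A.1. By (A.3), given the padded data the $\theta_j$ are independent, with posterior signal odds
$$\frac{p^{-\vartheta}}{1-p^{-\vartheta}}\exp\{t\mu\widehat u_j-t\mu^2/2\}.$$
For a set $D$ chosen from these data, let $n_0,n_1$ be its numbers of nulls and signals. Let $m_0,m_1$ be their conditional means. By the Markov and Chebyshev inequalities, outside an event of vanishing probability,
$$n_i\le Lm_i,\qquad m_i\le2n_i+L\qquad(i=0,1). \tag{A.6}$$
Fix a small $\eta>0$. The statements below hold on the event in (3.1), apart from events of vanishing probability.

Suppose $R<a$, and take $D=\{j\in\widehat S:\widehat u_j\le\mu+\eta\ell\}$. The tail bound in (A.3) shows that only $o(p^{1-\vartheta})$ signals exceed this cutoff. Hence $n_1\ge p^{1-\vartheta}/2$, while $n_0<p^{1-a}$. The posterior odds give $m_1\le2p^{-\vartheta+R+2\eta\sqrt R}m_0$. By (A.6),
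$$p^{1-\vartheta}/2\le p^{1-\vartheta+R-a+2\eta\sqrt R+o(1)},$$
which is impossible for small $\eta$.

Suppose $R<b$, and take $D=\{j\notin\widehat S:\widehat u_j\ge-\eta\ell\}$. Now $n_0\ge p/2$, $n_1<p^{1-\vartheta-b}$ and $m_0\le p^{\vartheta+R+2\eta\sqrt R}m_1$. Thus $p/2\le p^{1+R-b+2\eta\sqrt R+o(1)}$, which is again impossible. ∎

### A.5 Proof for Proposition 3.1

Let $V=(2\pi s)^{d/2}/d$. By Siegel's (1945) mean value theorem, the average of $\sum_{w\ne0}f(w)$ over lattices of covolume $1/V$ equals $V\int f$. Hence there is a lattice $\Lambda_d$ of covolume $V$ whose dual satisfies
$$\sum_{w\in\Lambda_d^*\setminus\{0\}}e^{-2\pi^2s|w|^2}\le1/d.$$
Give each point of $\Lambda_d$ the mass $V/(1+1/d)$. Poisson summation yields $(d-1)/(d+1)\le U\le1$. So the resulting split aborts with probability $O(1/d)$, uniformly in $\theta$.

**(a)** On $\{\tau=t\}$ we have $Y-\theta=t(\widehat u-\theta)+\sqrt{1-t}\,Z$, where $Z$ is standard normal given $\widehat u$. For a fixed vector $v$, the variable $|v+\sigma Z|^2$ has mean $|v|^2+\sigma^2d$ and variance $O(|v|^2+d)$. Since $|Y-\theta|^2=(1+o_P(1))d$, it follows that $|\widehat u-\theta|^2=(1/t+o_P(1))d$, uniformly in $\theta$.

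**(b)** Give the rule the fixed-split data of fraction $m$, and take the prior $\theta\sim N(0,vI)$. Let $v\to\infty$ for each $d$. The posterior covariance tends to $I/m$, and the posterior mean becomes uniform modulo $\Lambda_d$.

A ball of squared radius $cd$ has volume at most $(2\pi ec)^{d/2}$, which is $o(V)$ when $c<s/e$. So with probability tending to one, the posterior mean has squared distance at least $cd$ from $\Lambda_d$. The posterior uncertainty adds $(1/m+o_P(1))d$ to this lower bound, by the same variance calculation. The prior average of the probability in (b) tends to zero, and hence so does its infimum. ∎

### A.6 Proof for Theorem 4.1

**(a)** Pad by Lemma A.1. For $m\in(t,1]$, define
$$\Lambda_m(y,C)=\int\mathbf 1\{(\tau,T)\in C\}\,\frac{\varphi_{m-t}\big(y-t\widehat u-(m-t)\theta\big)}{\varphi_m(y-m\theta)}\,d\bar Q_\theta.$$
By (A.3), this does not depend on $\theta$. Write $U_m(y)$ for its total mass. If $Y_m\sim N(m\theta,mI)$, then
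$$\mathbb E\Lambda_m(Y_m,C)=Q_\theta(C),\qquad \mathbb EU_m(Y_m)=1-\delta_\theta.$$
Also $U_1(y)=\mathbb P(\tau\le t\mid Y=y)\le1$ almost everywhere. By Fatou's lemma, $U_1\le1$ everywhere.

Let $K_\rho(\xi,\zeta)=\varphi_{1-\rho^2}(\zeta-\rho\xi)/\varphi_1(\zeta)$ be the Mehler kernel. It satisfies
$$\int K_\rho(\xi,\zeta)K_\rho(\xi',\zeta)\varphi_1(\zeta)\,d\zeta=K_{\rho^2}(\xi,\xi').$$
If $q$ is the law of $\sqrt t(\widehat u-\theta)$ under $\bar Q_\theta$, then
$$U_m(m\theta+\sqrt m\,\zeta)=\int K_{\sqrt{t/m}}(\xi,\zeta)\,q(d\xi).$$
For $m=\sqrt t$ we have $t/m=\sqrt t$. Therefore
$$\mathbb EU_m(Y_m)^2=\iint K_{\sqrt t}(\xi,\xi')\,q(d\xi)\,q(d\xi')=\int U_1(\theta+\xi')\,q(d\xi')\le1-\delta_\theta.$$
It follows that $\mathbb E(U_m(Y_m)-1)^2\le\delta_\theta$.

Given $Y_m=y$, draw $V$ from $\Lambda_m(y,\cdot)/\max\{1,U_m(y)\}$, and abstain with the remaining probability. The normalization can only remove mass. The expected mass removed is $\mathbb E(U_m(Y_m)-1)_+\le\sqrt{\delta_\theta}$. This proves (4.1).

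**(b)** Take $d=\lfloor1/(50t)\rfloor$, and let $\nu$ be a point mass of size $(2\pi s)^{d/2}$ at the origin. Then (2.3) holds, and
$$\mathbb P_\theta(\tau=t)=(1-t)^{d/2}e^{-t|\theta|^2/2}.$$
In particular $\delta_0\le0.01$. A rule satisfying (4.1) thus produces an output with probability at least $0.89$ at $\theta=0$.

Averaged over $\theta\sim N(0,500I)$, it produces an output with probability at most $(1+500t)^{-d/2}$. This tends to $e^{-5}<0.01$. So for small $t$, the laws $N(0,mI)$ and $N(0,m(1+500m)I)$ are at total variation distance at least $0.88$.

The Kullback–Leibler divergence of the second from the first is at most $d(500m)^2/4$. Pinsker's inequality gives $m\ge c'/\sqrt d\ge c\sqrt t$. ∎

### A.7 Proof for Theorem 4.2

Put $\ell_\theta(y)=\exp\{\langle\theta,y\rangle-|\theta|^2/2\}$ and $e_\theta=\mathbb P_\theta(M\le0)$. Under the null, the conditional law of $H$ is invariant under orthogonal maps. Replacing $H$ by $-H$ gives
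$$e_{\theta'}=\mathbb E_0\big[\ell_{\theta'}(T-H)\mathbf 1\{M\ge0\}\big].$$
Hence, for all $\theta$ and $\theta'$,
$$e_\theta+e_{\theta'}\ge\mathbb E_0\min\{\ell_\theta(T+H),\ \ell_{\theta'}(T-H)\}. \tag{A.7}$$

*Lower bound for $d\ge2$.* Take $\theta\perp\theta'$, both of length $\mu$. Reflect $H$ in the hyperplane orthogonal to $\theta'$. The right side of (A.7) becomes
$$\mathbb E_0\min\{\ell_\theta(Y),\ell_{\theta'}(Y)\}=2\Phi(-\mu/\sqrt2).$$
Averaging over orthogonal pairs gives $\mathbb P(M\le0)\ge\Phi(-\mu/\sqrt2)$ for every split.

*Lower bound for $d=1$.* Let $\bar e=e_\mu+e_{-\mu}$. For $\mu\ge1$, any centered normal variable $N$ of variance at most one satisfies $\mathbb Ee^{-\mu|N|}\ge c/\mu$. Apply (A.7) to the pairs $(\mu,\mu)$ and $(-\mu,-\mu)$, and then to $(\mu,-\mu)$. This gives
$$\bar e\ge\frac c{2\mu}e^{-\mu^2/2}\,\mathbb E_0e^{\mu|T|},\qquad \bar e\ge e^{-\mu^2/2}\,\mathbb E_0e^{\mu^2(1-\tau)/2-\mu|T|}. \tag{A.8}$$
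Take the geometric mean with weights $3/4$ and $1/4$, and apply Hölder's inequality:
$$\bar e\ge c'\mu^{-3/4}e^{-3\mu^2/8}\,\mathbb E_0e^{\mu|T|/2-\mu^2\tau/8}\ge c'\mu^{-3/4}e^{-3\mu^2/8}.$$
The last step uses Wald's identity at $\theta=\mu/2$.

For a fixed ratio $t$, we have $T\sim N(0,t)$ under the null. Then (A.8) gives
$$\bar e\ge c'\mu^{-1}e^{-\mu^2\min(t,1-t)/2}\ge c'\mu^{-1}e^{-\mu^2/4}.$$

*Upper bound for $d=1$.* At $\tau^\circ$ we have $|T|=\mu(1-\tau)/4$, and $\tau<1$ almost surely. By (2.2) and the Gaussian tail bound for $H$,
$$\mathbb P_\mu(M^\circ\le0)\le\mathbb E_0\big[e^{-\mu|T|-\mu^2\tau/2};\,T<0\big]+\mathbb E_0\big[e^{\mu|T|-\mu^2/2};\,T>0\big].$$
On the stopping boundary, both integrands equal $e^{-3\mu^2/8}e^{\mu|T|/2-\mu^2\tau/8}$. Wald's identity at $\pm\mu/2$ bounds the sum by $2e^{-3\mu^2/8}$. The case $\theta=-\mu$ is symmetric.

*Upper bound for the balanced split.* Here $T+H=\theta+Z_1$ and $T-H=Z_2$, with $Z_1$ and $Z_2$ independent standard normal vectors. The event $M^\circ\le0$ implies $|Z_1|+|Z_2|\ge\mu$. Its probability is therefore at most
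$$\mathbb P(\chi^2_{2d}\ge\mu^2/2)=e^{-\mu^2/4+O(\log\mu)}.$$
This completes (a).

For (b), part (a) gives the lower bound $p^{-\gamma_dr+o(1)}$. The Neyman–Pearson lemma, applied to the full data for each $\theta$, gives the lower bound $p^{-(\sqrt r-\sqrt a)_+^2+o(1)}$.

For attainment, use $M^\circ$ with the splits from (a). Under the null, $T+H$ and $T-H$ are each standard normal, so $\mathbb P_0(M^\circ>c)\le2\mathbb P(\chi_d^2>c^2)$. Thus some $c=(1+o(1))\sqrt{2a\log p}$ meets the null constraint. Since $|M^\circ|\ge|Y|$ whenever $M^\circ\ne0$,
$$\mathbb P(M^\circ\le c)\le\mathbb P(M^\circ\le0)+\mathbb P(|Y|\le c)\le p^{-\gamma_dr+o(1)}+p^{-(\sqrt r-\sqrt a)_+^2+o(1)}.\qquad∎$$
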